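# The theta function of multi-cut matrix models from Szegő's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the large $N$ expansion found by Bonnet, David and Eynard for the Hermitian one-matrix model with a disconnected eigenvalue support. The potential is assumed to be confining, analytic near the support and off-critical. The proof gives all orders, for any number of cuts. Its only a priori estimate is Szegő's inequality for Toeplitz determinants, carried from the circle to the line. It uses no large deviations, no bootstrap of correlators, no Riemann–Hilbert problem and no earlier one-cut theorem. We deduce the two-point function and the orthogonal polynomials away from the cuts. We also extend the expansion of the partition function to complex polynomial potentials with a regular mean-field solution.

## 1. Introduction

The eigenvalues of an $N\times N$ Hermitian matrix with weight $e^{-N\operatorname{tr}V}$ behave as charges on a line, confined by $V$ and repelling each other logarithmically. For large $N$ they fill a union of intervals, the cuts. With one cut and an off-critical potential, the free energy $F$ has an expansion in powers of $N^{-2}$.

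With $s\ge2$ cuts this fails, and Bonnet, David and Eynard [1] found the reason. An expansion $\sum N^{2-2h}F_h(x)$ exists when the numbers $n_i=Nx_i$ of eigenvalues in the cuts are fixed. The remaining sum over the integers $n_i$ is concentrated within a distance $O(1)$ of the optimum $Nx_c$, and it produces a theta function:

$$F=N^2F_0(x_c)+\tfrac{s-1}{12}\ln N-\ln\theta(Nx_c|\tau)+F_1(x_c)+\tfrac12\ln\det\frac{F_0''(x_c)}{2\pi}+O(N^{-1}). \tag{1.1}$$

Here $\tau=2\pi i\,F_0''(x_c)^{-1}$ depends only on the endpoints of the cuts. The higher orders were written down in [2].

In [1] the expansion at fixed $n_i$ rests on formal perturbation theory, and proving it is the real difficulty. The Riemann–Hilbert analysis of [3] has been developed into proofs for two cuts [4] and for any number of cuts [5]. Shcherbina [6] reached the constant term through one-cut models with complex perturbations. The closest work to ours is that of Borot and Guionnet [7], who obtain all orders (see also [9]). They confine the eigenvalues by large deviations, prove a rough concentration bound, and improve it repeatedly through the loop equations. They then interpolate to a product of one-cut models, whose expansion is the subject of a separate paper [8]. The methods of [6–9] apply to all $\beta$-ensembles.

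We will show that the Hermitian model needs much less.

The idea can be told in a few lines. Let $\mathcal E$ be the logarithmic energy, without self-interaction. For any neutralizing background $\eta$,

$$\frac1{(2\pi)^NN!}\int_{\mathbb R^N}e^{-\mathcal E(\sum_k\delta_{\lambda_k}-\eta)}\,d\lambda\ \le\ 1. \tag{1.2}$$

This is Szegő's inequality, seen through the Cayley transform. A change of variables writes the weight of the model as $w_1=w_0e^{q}$, where $w_0$ describes $s$ independent Gaussian matrices and $q$ is a smooth quadratic form in the fluctuations. Both $w_0$ and $w_1$ obey (1.2), so by Hölder's inequality every $w_0^{1-t}w_1^t$ does too. The same argument with a source shows that all *unnormalized* moments of the fluctuations are $O(1)$. One linear recursion for these moments then gives the expansion. We never divide by an unknown partition function, so no lower bound is needed.

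Several ingredients are borrowed:

- The sum over the $n_i$ and the computation of $\tau$ follow [1].
- The change of variables is Shcherbina's [10], who remarked that it simplifies the study of such expansions. See also [11, 12].
- Integration by parts as a rigorous tool goes back to [13]. Interpolation of the interaction and Fredholm inversion appear in [7, 9].
- The splitting of the energy is that of [15].
- Johansson [14] used Szegő's inequality as an a priori bound for a gas on a Jordan curve.

Our contribution is to use (1.2) at both ends of the interpolation, together with the unnormalized recursion that this permits.

Section 2 states and proves the expansion. Sections 3 and 4 apply it to the two-point function and to the orthogonal polynomials. Complex potentials are treated in the Appendix, which the rest of the paper does not use.

## 2. The free energy

### 2.1 Basics

We study the partition function with a source $f$,

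$$Z[f]=\frac1{Z_G}\int_{\mathbb R^N}\prod_{k<l}(\lambda_k-\lambda_l)^2\prod_k e^{-NV(\lambda_k)+f(\lambda_k)}\,d\lambda_k ,\qquad F=-\ln Z[0]. \tag{2.1}$$

The normalization $Z_G$ is the integral for $V=\lambda^2/2$ and $f=0$. Its value [18] and the Barnes expansion give

$$\gamma_N:=\frac{e^{3N^2/4}Z_G}{(2\pi)^NN!}=\frac{e^{3N^2/4}\prod_{j<N}j!}{(2\pi)^{N/2}N^{N^2/2}},\qquad \ln\gamma_N\sim-\tfrac1{12}\ln N+\text{a power series in }N^{-2}. \tag{2.2}$$

A *background* is a real signed measure with compact support and density in $L^{3/2}$. If $\nu$ is a background plus finitely many point masses, we write $\nu^d(G)=\int G\,d\nu^{\otimes d}$, $\nu(g)=\nu^1(g)$, and

$$U^\nu(\lambda)=-\int\ln|\lambda-\lambda'|\,d\nu(\lambda'),\qquad \mathcal E(\nu)=-\iint_{\lambda\ne\lambda'}\ln|\lambda-\lambda'|\,d\nu\,d\nu .$$

A nonzero background of total mass zero has positive energy, on the line or on smooth arcs in the plane [17, Lemma I.1.8].

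We assume that $V$ is *regular*, in the following usual sense.

* **(H1)** $V$ is real and continuous, and $\liminf_{|\lambda|\to\infty}V(\lambda)/\ln|\lambda|>2$. The action $S[\rho]=\rho(V)+\mathcal E(\rho)$ then has a unique minimizer $\rho$ among probability measures without atoms [17].
* **(H2)** The support $\mathcal C$ of $\rho$ consists of $s$ disjoint intervals $\mathcal C_i=[a_i,b_i]$, numbered from left to right. Near $\mathcal C$, $V$ is analytic and
$$\omega(z):=\int\frac{d\rho(\lambda)}{z-\lambda}=\tfrac12\Big(V'(z)-M(z)\sqrt{\sigma(z)}\Big),\qquad\sigma(z)=\prod_i(z-a_i)(z-b_i), \tag{2.3}$$
where $\sqrt\sigma\sim z^s$ at infinity, and $M$ is analytic with no zero on $\mathcal C$.
* **(H3)** The effective potential $V+2U^\rho$, which is constant on $\mathcal C$, is strictly larger elsewhere.

Fix a neighborhood $\Omega$ of $\mathcal C$ in $\mathbb R$. A *source* is a measurable function $f:\mathbb R\to\mathbb C$, smooth on $\Omega$, with $\operatorname{Re}f\le C(1+|V|)$. Our estimates are uniform as long as $C$, and $f$ and each of its derivatives on $\Omega$, stay bounded.

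Choose a point in each gap. These points divide $\mathbb R$ into $s$ wells. Let $Z_n[f]$ be the part of (2.1) with $n_i$ eigenvalues in the $i$-th well, and put $x=n/N$ and $x_c=(\rho(\mathcal C_i))_i$. Since $\sum x_i=1$, we use $x_1,\dots,x_{s-1}$ as coordinates.

**Theorem 1.** *Let $V$ satisfy (H1)–(H3). There are a neighborhood $\mathcal X$ of $x_c$ and smooth functions $F_h$ on $\mathcal X$ such that the following hold for every $p\ge1$.*

*(a) Uniformly for $x=n/N\in\mathcal X$,*
$$-\ln Z_n[0]=\tfrac{s-1}{12}\ln N+\sum_{h=0}^{p}N^{2-2h}F_h(x)+O(N^{-2p}).$$
*Here $F_0(x)=S[\rho_x]-\frac34$, and $\rho_x$ is the mean-field solution with fillings $x$ (Lemma 1).*

*(b) We have $F_0'(x_c)=0$, and $H=F_0''(x_c)$ is positive definite. The matrix $\tau=2\pi iH^{-1}$ is a period matrix of the curve $y^2=\sigma(z)$. For two cuts,*
$$\tau=i\frac{K'}{K},\qquad K=\int_{b_1}^{a_2}\frac{dz}{\sqrt{|\sigma|}},\qquad K'=\int_{a_1}^{b_1}\frac{dz}{\sqrt{|\sigma|}} .$$

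*(c) For every source $f$ there are polynomials $P_0=1,P_1,P_2,\dots$, independent of $N$, such that*
$$Z[f]=N^{-\frac{s-1}{12}}\,e^{-N^2F_0(x_c)-F_1(x_c)+N\rho(f)+\frac12Q_{x_c}(f)}\Bigg[\sum_{q\in\mathbb Z^{s-1}-Nx_c}e^{-\frac12q\cdot Hq+q\cdot\beta_f}\sum_{k<p}\frac{P_k(q)}{N^k}+O(N^{-p})\Bigg].$$
*Here $\beta_f$ is the gradient of $\rho_x(f)$ at $x_c$, and $Q_x$ is the quadratic form (2.17).*

Let $\theta(v|\tau)=\sum_{m\in\mathbb Z^{s-1}}e^{i\pi m\cdot\tau m+2\pi i m\cdot v}$. Poisson summation gives

$$\sum_{q\in\mathbb Z^{s-1}-Nx_c}e^{-\frac12q\cdot Hq+q\cdot\beta}=\det\Big(\frac H{2\pi}\Big)^{-1/2}e^{\frac12\beta\cdot H^{-1}\beta}\,\theta(Nx_c+H^{-1}\beta\,|\,\tau). \tag{2.4}$$

In particular $\theta$ is bounded below by a positive constant on real arguments, and (c) with $f=0$ gives (1.1).

The formula printed in [1] differs from (1.1) by terms independent of the potential, and it quotes a remainder $O(N^{-2})$. In general there is a term of order $N^{-1}$, as noted in [7]. It comes from $P_1(q)=-\frac16F_0'''(q,q,q)-F_1'\cdot q$. This polynomial is odd, so the remainder is indeed $O(N^{-2})$ when $2Nx_c$ is integral, as in the symmetric two-cut case.

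### 2.2 Mean field

**Lemma 1.** *For $x$ near $x_c$ there is a positive measure $\rho_x$ of the form (2.3), with mass $x_i$ on its $i$-th cut and with $\rho_{x_c}=\rho$. Its endpoints and its function $M$ are analytic in $x$. On the $i$-th cut, $V+2U^{\rho_x}$ equals a constant $\Gamma_i(x)$.*

*Proof.* For endpoints $e=(e_1,\dots,e_{2s})$ near the given ones, Cauchy's formula gives a unique splitting
$$V'/\sqrt\sigma=M+2\omega/\sqrt\sigma ,$$
with $M$ analytic near the cuts, and $\omega/\sqrt\sigma$ analytic off the cuts and zero at infinity. Thus $\omega=O(z^{s-1})$. We impose $2s$ real conditions: the coefficients of $z^{s-1},\dots,z^0$ in $\omega$ vanish, and $\frac1{2\pi i}\oint_{\mathcal C_i}\omega=x_i$ for all $i$.

Under a variation $\delta e$, the function $\Pi=\sqrt\sigma\,\delta\omega=-\frac12\sigma\,\delta M-\frac14M\,\delta\sigma$ is entire, hence a polynomial. Suppose that the conditions are unchanged to first order. Then $\deg\Pi\le s-1$, and $\int_{\mathcal C_i}\Pi/\sqrt{|\sigma|}=0$ forces a zero of $\Pi$ in each cut. So $\Pi=0$. Since $\Pi(e_k)=\frac14M(e_k)\sigma'(e_k)\delta e_k$, we get $\delta e=0$.

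The implicit function theorem now gives $e(x)$. The resulting $\omega$ is bounded and vanishes at infinity, so it is the Stieltjes transform of its jump $\rho_x$. This measure is positive because $M$ keeps its sign on each cut. The last assertion is the relation $\omega_++\omega_-=V'$ between the boundary values. ∎

Put $F_0(x)=S[\rho_x]-\frac34$. The density of $\rho_x$ is a $C^1$ function of $x$ with values in $L^{3/2}$, so we may differentiate:

$$\partial_jF_0=\Gamma_j-\Gamma_s,\qquad 2U^{\partial_j\rho_x}=\partial_j\Gamma_i\ \text{ on the $i$-th cut},\qquad v\cdot F_0''v=2\,\mathcal E(\partial_v\rho_x). \tag{2.5}$$

Hence $F_0'(x_c)=0$ and $H>0$.

Define $W_x=V+2U^{\rho_x}-\Gamma_i(x)$ on the $i$-th well, and let $\tilde\nu=\sum_k\delta_{\lambda_k}-N\rho_x$. Expanding $\mathcal E(\tilde\nu)$ gives the exact identity

$$\gamma_N\,e^{N^2F_0(x)-N\rho_x(f)}\,Z_n[f]=\frac1{(2\pi)^NN!}\int_{\text{fillings }n}e^{-\mathcal E(\tilde\nu)+\tilde\nu(f)-N\sum_kW_x(\lambda_k)}\,d\lambda . \tag{2.6}$$

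It holds for $x=n/N$. It also holds for $x=x_c$ and *every* $n$, because the $\Gamma_i(x_c)$ are all equal.

### 2.3 Szegő's inequality on the line

**Lemma 2.** *Let $\eta$ be a background of total mass $N$, and let $\nu=\sum_{k=1}^N\delta_{\lambda_k}-\eta$. For real $g\in C^1(\mathbb R)$ supported in a fixed compact set,*
$$\frac1{(2\pi)^NN!}\int_{\mathbb R^N}e^{-\mathcal E(\nu)+\nu(g)}\,d\lambda\le e^{C\|g\|_{C^1}^2},$$
*where $C$ depends only on that set.*

*Proof.* We start on the unit circle, with $z=e^{i\vartheta}$. For continuous real $\varphi$ with mean zero and Fourier coefficients $\varphi_j$, Szegő's inequality reads

$$\frac1{(2\pi)^NN!}\int\prod_{k<l}|z_k-z_l|^2\prod_ke^{\varphi(z_k)}d\vartheta_k\le\exp\sum_{j\ge1}j|\varphi_j|^2. \tag{2.7}$$

Here is the standard proof, based on Gessel's expansion [16]. By Fejér approximation we may take $\varphi$ to be a trigonometric polynomial. Cauchy's identity [19, §I.4] expands
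$$\exp\sum_k\sum_{j\ge1}\varphi_jz_k^j=\sum_\kappa c_\kappa\, s_\kappa(z_1,\dots,z_N),$$
where $c_\kappa$ is the Schur function $s_\kappa$ evaluated at the power sums $j\varphi_j$. The nonzero $s_\kappa(z_1,\dots,z_N)$ are orthonormal, being irreducible characters of $U(N)$. So the left side of (2.7) is at most $\sum_\kappa|c_\kappa|^2$. By Cauchy's identity again, this sum is the right side.

Now let $\eta$ and $g$ live on the circle, and put $\eta_j=\int z^jd\eta$. Since $\nu$ has mass zero, we may assume that $g$ has mean zero. Take $\varphi=2U^\eta+g$, so that $\varphi_j=\bar\eta_j/j+g_j$. Then
$$-\mathcal E(\nu)+\nu(g)=\sum_{k\neq l}\ln|z_k-z_l|+\sum_k\varphi(z_k)-\mathcal E(\eta)-\eta(g),$$
$$\sum_{j\ge1} j|\varphi_j|^2=\mathcal E(\eta)+\eta(g)+\sum_{j\ge1} j|g_j|^2 .$$
Thus (2.7) is the lemma on the circle, with the bound $\exp\sum j|g_j|^2$.

Finally put $z=(\lambda-i)/(\lambda+i)$ and $J=d\vartheta/d\lambda$. We have $|z-z'|=|\lambda-\lambda'|\sqrt{J(\lambda)J(\lambda')}$. Since $\nu$ has mass zero, the square root affects the energy only through the omitted diagonal:
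$$\mathcal E_{\rm circle}=\mathcal E_{\rm line}+\sum_k\ln J(\lambda_k).$$
Therefore $e^{-\mathcal E_{\rm circle}}d\vartheta=e^{-\mathcal E_{\rm line}}d\lambda$. ∎

### 2.4 Fixed numbers of eigenvalues

In this subsection $x=n/N$ lies in a small compact neighborhood $\mathcal X$ of $x_c$. Constants are uniform in $x$ and in the parameter $t\in[0,1]$ introduced below.

#### 2.4.1 Gaussian coordinates

Let $I$ be the disjoint union of $s$ copies $I_i$ of $[-r,r]$, with $r>2$. Let $\mu$ be the semicircle law $\frac1{2\pi}\sqrt{4-y^2}\,dy$ on each copy. On one copy, $W_G=y^2/2+2U^\mu-1$ vanishes for $|y|\le2$ and is positive elsewhere.

Let $\zeta$ be the increasing map that sends $x_i\mu$, on the $i$-th copy of $[-2,2]$, to $\rho_x$ on its $i$-th cut. In the interior it is analytic, with $\zeta'>0$. Near an endpoint, the masses counted from that endpoint have the forms $u_0(y)^{3/2}$ and $u_1(\lambda)^{3/2}$. By (H2), $u_0$ and $u_1$ are analytic local coordinates, so $\zeta=u_1^{-1}\circ u_0$ is analytic there too.

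Hence, for $r$ close to $2$, $\zeta$ is analytic in $(x,y)\in\mathcal X\times I$ and $\zeta'>0$. It maps $I_i$ into the $i$-th well, and into a fixed compact subset of $\Omega$ on which $V$ is analytic. The kernel

$$L(y,y')=\begin{cases}\ln\dfrac{\zeta(y)-\zeta(y')}{y-y'}&\text{if $y,y'$ lie in the same copy},\\[2mm] \ln|\zeta(y)-\zeta(y')|&\text{otherwise}\end{cases}$$

is symmetric and analytic. We claim that

$$W_x\circ\zeta=x_iW_G\ \text{ on }I_i,\qquad W_x\ge c\,(1+|V|)\ \text{ outside }\zeta(I). \tag{2.8}$$

Indeed, up to a constant, $W_x\circ\zeta-x_iW_G$ equals

$$V(\zeta(y))-\tfrac12x_iy^2-2\sum_jx_j\int_{I_j}L(y,y')\,d\mu(y'). \tag{2.9}$$

So this difference is analytic on $I_i$, and it vanishes on $[-2,2]$. The second claim holds at $x_c$, outside any neighborhood of $\mathcal C$, by (H1) and (H3). It persists for small $\mathcal X$, because $W_x-W_{x_c}\to0$ uniformly on $\mathbb R$. Note also that $F_0$ is smooth, as one sees by writing $S[\rho_x]$ in terms of $V\circ\zeta$ and $L$.

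Choose $g\in C_c^1$ equal to $\operatorname{Re}f$ on $\zeta(I)$. For large $N$, the function $\operatorname{Re}f-NW_x$ is at most $g$ everywhere, and at most $g-cN/2$ outside $\zeta(I)$. By Lemma 2, restricting (2.6) to $\zeta(I)^N$ therefore changes it by an exponentially small amount.

In what remains we set $\lambda_k=\zeta(y_k)$, with $n_i$ specified variables in $I_i$. Put
$$\nu_i=\sum_{y_k\in I_i}\delta_{y_k}-n_i\mu|_{I_i},\qquad \nu=\sum_i\nu_i,\qquad\mathcal W=\sum_in_i\sum_{y_k\in I_i}W_G(y_k)\ge0 .$$
Then $\tilde\nu=\zeta_*\nu$. The Jacobian is $\exp\sum_k L(y_k,y_k)$, which supplies exactly the diagonal missing from the energy:
$$e^{-\mathcal E(\tilde\nu)}d\lambda=e^{-\sum_i\mathcal E(\nu_i)+\nu^2(L)}dy .$$
Accordingly we define

$$w_t=\frac{\exp\big(-\sum_i\mathcal E(\nu_i)-\mathcal W+t\,\nu^2(L)\big)}{(2\pi)^N\prod_in_i!},\qquad z(t,f)=\int e^{\nu(f)}w_t\,dy ,$$

where we write $f$ for $f\circ\zeta$. We have shown the first of the relations

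$$\gamma_N\,e^{N^2F_0(x)-N\rho_x(f)}Z_n[f]=z(1,f)+O(e^{-cN}),\qquad z(0,0)=\prod_i\gamma_{n_i}+O(e^{-cN}). \tag{2.10}$$

The second follows by applying the first to Gaussian models of sizes $n_i$, for which $\zeta$ is the identity and $L=0$.

#### 2.4.2 The a priori bound

For real $g\in C^1(I)$ and $0\le t\le1$,

$$\int e^{\nu(g)+\mathcal W}\,w_t\,dy\le e^{C\|g\|^2_{C^1}}. \tag{2.11}$$

At $t=0$ this is Lemma 2 on each copy, after extending $g$. At $t=1$ it is Lemma 2 in the variables $\lambda$. Since $w_t=w_0^{1-t}w_1^t$, Hölder's inequality gives it for all $t$.

We draw two consequences. First, fix $r'\in(2,r)$. If some $|y_k|>r'$, then $\mathcal W\ge cN$. So these configurations have mass $O(e^{-cN})$ for the weight $|e^{\nu(f)}|w_t$.

Second, for every smooth $G$ on $I^d$,

$$\langle G\rangle:=\int\nu^d(G)\,e^{\nu(f)}w_t\,dy=O(1). \tag{2.12}$$

Indeed, the inequality $|X|^d\le d!\,(e^X+e^{-X})$ and homogeneity give $\int|\nu(g)|^d|e^{\nu(f)}|w_t\,dy\le C_d\|g\|_{C^1}^d$. Extend $G$, on each product of copies, to a smooth periodic function. Applying Hölder's inequality to each term of its Fourier series proves (2.12).

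For $d=0$, $G$ is a number and $\langle G\rangle=G\,z(t,f)$.

#### 2.4.3 The linearized saddle point equation

Let $D\phi(y,y')$ be $\frac{\phi(y)-\phi(y')}{y-y'}$ if $y,y'$ lie in the same copy, and $0$ otherwise. Define
$$\Xi_t\phi(y)=y\phi(y)-2\int D\phi(y,y')\,d\mu(y')-2t\int\phi(y')\,\partial_{y'}L(y',y)\,d\mu(y').$$
The background $\eta=-(\phi\mu)'$ has mass zero on each copy. Integrate by parts and use $2\,\mathrm{p.v.}\!\int d\mu(y')/(y-y')=y$ on one copy. This gives

$$\Xi_t\phi=2(1-t)\,U^{\eta_i}+2t\,U^{\zeta_*\eta}\circ\zeta\qquad\text{on the $i$-th copy of }[-2,2]. \tag{2.13}$$

**Lemma 3.** *There is a linear operator $R_t$ on $C^\infty(I)$ such that $\Xi_tR_tg-g$ is constant on each copy. If $g$ depends smoothly on parameters, then $R_tg$ is jointly smooth in $y$, $t$, $x$ and these parameters.*

*Proof.* Let $\alpha$ be the arcsine law of $[-2,2]$ on each copy, and put $R_0g=\int Dg(\cdot,y')\,d\alpha(y')$. For $g=1/(z-y)$ on one copy we find
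$$R_0g=g/\sqrt{z^2-4},\qquad \Xi_0g=\sqrt{z^2-4}\,g-1 .$$
Hence $\Xi_0R_0g=g-\alpha(g)$ on that copy. Expanding in $1/z$ gives this for polynomials, and density gives it for smooth $g$.

Consequently $\Xi_tR_0=1-tT$ modulo constants on each copy, where
$$Tg(y)=2\int R_0g(y')\,\partial_{y'}L(y',y)\,d\mu(y').$$
The operator $T$ maps $C^1$ continuously into $C^\infty$, so it is compact on $C^1$.

Suppose that $g=tTg$ with $g$ real, and take $\phi=R_0g$. Then $\Xi_t\phi$ is constant on each copy. Integrating (2.13) against $\eta$ gives
$$(1-t)\sum_i\mathcal E(\eta_i)+t\,\mathcal E(\zeta_*\eta)=0 .$$
Thus $\eta=0$, so $Tg=2\int L(y',\cdot)\,d\eta(y')=0$, and $g=0$.

By the Fredholm alternative, $1-tT$ is invertible on $C^1$, and its inverse is smooth in $(t,x)$. Set $R_t=R_0(1-tT)^{-1}$. Smoothness in $y$ follows from $(1-tT)^{-1}=1+tT(1-tT)^{-1}$. ∎

#### 2.4.4 The recursion

Up to a constant factor, the weight $w=e^{\nu(f)}w_t$ is $e^{t\nu^2(L)+\nu(f)}$ times $s$ Gaussian weights $\prod(y_k-y_l)^2e^{-n_i\sum y_k^2/2}$. Write $\hat\phi=\phi/x_i$ on $I_i$, and $m=\sum_k\delta_{y_k}$. Differentiating, we get
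$$\frac1{Nw}\sum_k\partial_k\big(\hat\phi(y_k)w\big)=\frac1Nm^2(D\hat\phi)-m(y\phi)+\frac1Nm\Big(\hat\phi f'+2t\hat\phi\int\partial_yL(\cdot,y')\,d\nu(y')\Big).$$
Insert $m=n_i\mu+\nu$ on $I_i$. The terms of order $N$ cancel, since $\mu^2(D\phi)=\mu(y\phi)$ on each copy. What remains is

$$-\nu(\Xi_t\phi)+\mu(\phi f')+\frac1N\Big[\nu(\hat\phi f')+\nu^2\big(D\hat\phi+2t\,\hat\phi(y)\,\partial_yL(y,y')\big)\Big]. \tag{2.14}$$

Now let $G(y,u_2,\dots,u_d)$ be smooth, and let $\phi=R_tG$. Here $R_t$, $D$ and the hat act on the first variable. Each $\nu_i$ has mass zero, so $\nu^d(\Xi_t\phi)=\nu^d(G)$.

Integrate by parts along the vector field with components $N^{-1}\nu^{d-1}(\hat\phi(y_k,\cdot))$. In addition to (2.14), the derivative may fall on the measure $\nu$ in the variable $u_j$. This produces $N^{-1}(m\otimes\nu^{d-2})(\hat\phi_j)$, where $\phi_j=\partial_{u_j}\phi|_{u_j=y}$. We obtain

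$$\langle G\rangle=\Big\langle\int\phi f'\,d\mu(y)\Big\rangle+\sum_{j=2}^d\Big\langle\int\phi_j\,d\mu(y)\Big\rangle+\frac1N\Big[\langle\hat\phi f'\rangle+\sum_{j=2}^d\langle\hat\phi_j\rangle+\big\langle D\hat\phi+2t\hat\phi\,\partial_yL\big\rangle\Big]+O(e^{-cN}). \tag{2.15}$$

To avoid boundary terms, we have multiplied $\phi$ by a smooth cutoff $\chi(y)$, equal to $1$ for $|y|\le r'$ and to $0$ near $\pm r$. The integrands are $O(N^{d+1})$, and the cutoff changes them only when some $|y_k|>r'$. This accounts for the error term.

The five kinds of kernels on the right of (2.15) have, in order, $d-1$, $d-2$, $d$, $d-1$ and $d+1$ variables. So when (2.15) is applied to a term $N^{-k}\langle G\rangle$, the integer $2k-d$ increases in every new term. After finitely many steps, each term has $d=0$ or $k\ge p$. Terms with $k\ge p$ are $O(N^{-p})$ by (2.12). Hence

$$\langle G\rangle=\Big(\sum_{k<p}c_k(G)N^{-k}\Big)\,z(t,f)+O(N^{-p}). \tag{2.16}$$

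The coefficients $c_k(G)$ do not depend on $N$ or $p$. They are smooth in $(t,x)$ and polynomial in $f$. When $f=0$ the recursion preserves the parity of $k+d$, so only even $k$ occur for $G=L$.

At $f=0$ we have $\partial_tz(t,0)=\langle L\rangle$. Thus (2.16) is a linear differential equation for $z(t,0)$, with a bounded coefficient. Solving it gives
$$z(1,0)=z(0,0)\exp\Big(\sum_{2k<p}N^{-2k}\int_0^1c_{2k}(L)\,dt\Big)+O(N^{-p}).$$
By (2.10) and (2.2), $z(0,0)$ is of order $N^{-s/12}$. The relative error is therefore $O(N^{s/12-p})$, and $p$ is arbitrary. Inserting this in (2.10), and using (2.2) for $\prod_i\gamma_{n_i}/\gamma_N$, proves part (a) of Theorem 1.

The source is switched on in the same way. At $t=1$ and with source $\epsilon f$, we have $\partial_\epsilon z(1,\epsilon f)=\langle f\rangle$. By (2.15), $c_0(f)=\epsilon\,Q_x(f)$, where

$$Q_x(f)=\mu(f'\,R_1f). \tag{2.17}$$

Integrating over $0\le\epsilon\le1$, we find smooth functions $A_k(x)$, depending on $f$, such that

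$$Z_n[f]=Z_n[0]\,\exp\Big(N\rho_x(f)+\tfrac12Q_x(f)+\sum_{1\le k<p}N^{-k}A_k(x)+O(N^{-p})\Big). \tag{2.18}$$

### 2.5 Summing over the fillings

We have $Z[f]=\sum_nZ_n[f]$. Put $q=n-Nx_c$ and $|q|=\max_{i<s}|q_i|$.

To discard large $q$, use (2.6) with $x=x_c$, summed over $n$. As before, we may restrict the integral to $\zeta(I)^N$. There $q_i=\tilde\nu(\psi_i)$, where $\psi_i\in C^1_c$ equals $1$ on $\zeta(I_i)$ and $0$ on the other $\zeta(I_j)$. Apply Lemma 2 with $g\pm\psi_i$. By Markov's inequality, the fillings with $|q|>N^{1/4}$ contribute $O(e^{-N^{1/4}})$ to the right side of (2.6).

For $|q|\le N^{1/4}$, insert $x=x_c+q/N$ in part (a) and in (2.18), and apply Taylor's formula. Since $F_0'(x_c)=0$, the terms that do not carry a negative power of $N$ give the prefactor in (c) and the factor $e^{-\frac12q\cdot Hq+q\cdot\beta_f}$. The rest of the exponent is $O((1+|q|)^3/N)$, which tends to zero. Its exponential has the form
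$$\sum_{k<p}N^{-k}P_k(q)+O\big(N^{-p}(1+|q|)^{3p}\big).$$
As $H>0$, the remainders sum to $O(N^{-p})$, and the sum may be extended to the whole lattice. This proves (c).

### 2.6 The modular parameter

By the proof of Lemma 1, $\partial_j\omega=\Pi_j/\sqrt\sigma$ with $\Pi_j$ a polynomial. The total mass is fixed, so $\deg\Pi_j\le s-2$. The forms $\partial_j\omega\,dz/2\pi i$ are thus the holomorphic differentials of $y^2=\sigma$, normalized on cycles around the first $s-1$ cuts.

In the gaps, $(U^{\partial_j\rho_x})'=-\partial_j\omega$. So (2.5) gives
$$H_{ij}=\partial_j(\Gamma_i-\Gamma_s)=2\sum_{k=i}^{s-1}\int_{b_k}^{a_{k+1}}\frac{\Pi_j(z)\,dz}{\sqrt{\sigma(z)}} .$$
The right side is the period along the dual cycle. Hence $iH/2\pi=-\tau^{-1}$ is the period matrix in this basis, and $\tau$ is the period matrix after the two families of cycles are exchanged.

For two cuts, $\Pi_1$ is a constant with $|\Pi_1|K'/\pi=1$. Then $H=2|\Pi_1|K=2\pi K/K'$, and $\tau=iK'/K$. This proves (b), and completes the proof of Theorem 1. ∎

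## 3. The two-point correlation function

We keep the assumptions (H1)–(H3).

### 3.1 The basic formula

For a source $f$, let $\eta_f$ be the complex background on $\mathcal C$, of total mass zero, for which $2U^{\eta_f}-f$ is constant on $\mathcal C$. Let $v_f=(\eta_f(\mathcal C_i))_{i<s}$. Positivity of the energy makes $\eta_f$ unique, and the form $\eta_f(g)=2\int U^{\eta_g}d\eta_f$ is symmetric.

To construct $\eta_f$, take $x=x_c$ and $\eta^0=-\zeta_*\big((R_1f)\mu\big)'$. This measure has mass zero on each cut, and $\eta^0(f)=Q_{x_c}(f)$. By (2.13), $f-2U^{\eta^0}$ equals a constant $k_i$ on $\mathcal C_i$. Integrating against $\partial_j\rho_x$ and using (2.5), we find $\beta_{f,j}=k_j-k_s$. By (2.5) again,
$$v_f=H^{-1}\beta_f,\qquad \eta_f=\eta^0+\partial_{v_f}\rho_x,\qquad\eta_f(f)=Q_{x_c}(f)+\beta_f\cdot H^{-1}\beta_f .$$
Theorem 1(c) and (2.4) now give

$$\frac{Z[f]}{Z[0]}=e^{N\rho(f)+\frac12\eta_f(f)}\left(\frac{\theta(Nx_c+v_f)}{\theta(Nx_c)}+O(N^{-1})\right). \tag{3.1}$$

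Let $f$ and $g$ be bounded sources, and apply (3.1) to $\epsilon f+\epsilon'g$. The error is uniform for complex $\epsilon,\epsilon'$ in the unit disc, so Cauchy's formula allows us to differentiate it. We obtain

$$\operatorname{Cov}\Big(\sum_kf(\lambda_k),\sum_kg(\lambda_k)\Big)=\eta_f(g)+v_f\cdot(\ln\theta)''(Nx_c)\,v_g+O(N^{-1}). \tag{3.2}$$

### 3.2 Two cuts

For $s=2$, $\theta$ is Jacobi's $\theta_3$. The function $u(z)=\frac1{2K}\int_{b_2}^zdz'/\sqrt{\sigma(z')}$ maps the complement of $[a_1,b_2]$ in the sphere onto the rectangle $0<\operatorname{Re}u<\frac12$, $|\operatorname{Im}u|<|\tau|/2$. Its boundary values satisfy $u_++u_-\in\{0,1\}$ on the cuts, and $u_+-u_-=\tau$ in the gap.

Let $\ell=\theta_1'/\theta_1$. It is odd, has period $1$, and satisfies $\ell(u+\tau)=\ell(u)-2\pi i$. Fix a non-real $\lambda$, and put
$$f(z)=\frac1{\lambda-z},\qquad \Phi(z)=-u'(\lambda)\,\ell\big(u(z)+u(\lambda)\big).$$
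The function $\Phi$ is analytic off $[a_1,b_2]$, including at infinity, and jumps by the constant $2\pi iu'(\lambda)$ across the gap. So $\Phi'$ is the Stieltjes transform of a measure $\eta$ on $\mathcal C$, with $\eta(\mathcal C_2)=-\eta(\mathcal C_1)=u'(\lambda)$.

On $\mathcal C$, up to one additive constant,
$$2U^\eta=-\Phi_+-\Phi_-=u'(\lambda)\big[\ell(u(\lambda)+u)+\ell(u(\lambda)-u)\big].$$
The right side and $f$ are even elliptic functions of $u$ with the same poles and residues, so they differ by a constant. Hence $\eta=\eta_f$. For non-real $\lambda,\lambda'$, (3.2) then gives the connected correlator of two resolvents in the form found in [1]:

$$\omega^c(\lambda,\lambda')=u'(\lambda)u'(\lambda')\Big[-(\ln\theta_1)''\big(u(\lambda)+u(\lambda')\big)+(\ln\theta_3)''(Nx_c)\Big]+O(N^{-1}). \tag{3.3}$$

## 4. The orthogonal polynomials

Let $\mathcal P_m$ be the monic orthogonal polynomials for the weight $e^{-NV}$, with $V$ regular. Fix an integer $k$ and a point $z\notin\mathcal C$. Put $m=N+k$ and $f=\ln(z-\cdot)$.

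By Heine's formula, $\mathcal P_m(z)=Z[kV+f]/Z[kV]$, where both partition functions have size $m$. The measure $\rho_\infty=\rho+\eta_V$ has mass one and constant potential on $\mathcal C$, so it is the equilibrium measure of $\mathcal C$ without external field. Let $x_\infty=(\rho_\infty(\mathcal C_i))_{i<s}$. Applying (3.1) to the numerator and the denominator gives

$$\mathcal P_{N+k}(z)=e^{N\rho(f)+k\rho_\infty(f)+\frac12\eta_f(f)}\left(\frac{\theta(Nx_c+kx_\infty+v_f)}{\theta(Nx_c+kx_\infty)}+O(N^{-1})\right). \tag{4.1}$$

## 5. Conclusions

For regular potentials we have proved the expansion of [1] to all orders, both at fixed fillings and after summation. Lemma 2 did three jobs that usually call for separate arguments. It confined the eigenvalues, it bounded their fluctuations along the interpolation, and it confined the fillings. The bound it gives exceeds the true size of $z(t,0)$ by a factor of order $N^{s/12}$. This does no harm, because the recursion gains any power of $N$.

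The argument uses the square of the Vandermonde determinant in an essential way, so it does not cover the other $\beta$-ensembles of [6, 7]. We have not rederived the asymptotics of the orthogonal polynomials on the cuts, for which we refer to [3].

## Appendix. Complex potentials

Let $V$ be a complex polynomial. We integrate (2.1), with $f=0$, over a simple piecewise smooth contour $\Sigma$ ending in two rays on which $\operatorname{Re}V\to+\infty$. We *assume* that there is a regular mean-field solution. By this we mean a probability measure $\rho$, supported on $s$ disjoint analytic arcs $\mathcal C_i\subset\Sigma$, such that:

- (2.3) holds, with $M\neq0$ on $\mathcal C$;
- for some constant $\Gamma$, the function $W=\operatorname{Re}V+2U^\rho-\Gamma$ is zero on $\mathcal C$ and positive on $\Sigma\setminus\mathcal C$.

**Theorem 2.** *Under these assumptions there are smooth complex functions $F_0,F_1$ of real $x$ near $x_c$, and polynomials $P_0=1,P_1,\dots$, with the following properties. We have $F_0'(x_c)=2\pi i\Lambda$ with $\Lambda$ real, and $H=F_0''(x_c)$ has positive definite real part. For every $p\ge1$,*
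$$Z[0]=N^{-\frac{s-1}{12}}e^{-N^2F_0(x_c)-F_1(x_c)}\Bigg[\sum_{q\in\mathbb Z^{s-1}-Nx_c}e^{-\frac12q\cdot Hq-2\pi iN\Lambda\cdot q}\sum_{k<p}\frac{P_k(q)}{N^k}+O(N^{-p})\Bigg].$$

By (2.4), the leading sum is proportional to $\theta(N(x_c-\tau\Lambda)|\tau)$, as predicted in [1]. It may vanish, so the error is additive. The one-cut expansion is due to Guionnet, Kozlowski and Little [20].

### A.1 The coordinates

The proof of Lemma 1 works with complex endpoints. Now $\Pi=0$ because $\Pi\,dz/\sqrt\sigma$ is a holomorphic differential with zero periods around the cuts.

For real $x$, define $\zeta=\zeta_x$ by
$$\frac1{2\pi i}\int_{a_i}^{\zeta(y)}M(\sqrt\sigma)_+\,dz=x_i\,\mu([-2,y]).$$
At $x_c$ this parametrizes $\mathcal C_i$ by mass. The local argument of §2.4.1 shows that $\zeta$ is an embedding of $I$, analytic in $(x,y)$. Taking the images of $[-2,2]$ as cuts, $\omega$ is the Stieltjes transform of $\rho_x=\zeta_*\bar\mu$, where $\bar\mu=x_i\mu$ on $I_i$.

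For $L$ we take continuous symmetric determinations of $\ln\frac{\zeta(y)-\zeta(y')}{y-y'}$ on one copy, and of $\frac12\ln(\zeta(y)-\zeta(y'))^2$ between copies. Since $\omega_++\omega_-=V'$, the expression (2.9) is a constant $k_i(x)$ on $I_i$. Put
$$F_0(x)=\sum_ix_ik_i+\bar\mu^2(L)+\tfrac34\Big(\sum_ix_i^2-1\Big).$$
As in §2.4.1, the integral (2.1) over $\zeta_x(I)^N$ with fillings $n=Nx$ equals $\gamma_N^{-1}e^{-N^2F_0(x)}z(1,0)$. The modulus of the integrand obeys (2.6), with $V$ and $F_0$ replaced by their real parts, and we still have $W_x\circ\zeta_x=x_iW_G$.

Near an endpoint, the set $\{W>0\}$ is a single sector around the continuation of the arc. So for $r$ close to $2$ we may deform $\Sigma$, within this set, to contain $A=\zeta_{x_c}(I)$. Let $Z_n$ be the integral over $A^N$ with fillings $n$.

### A.2 Removing the rest of the contour

Let $\Pi$ be a polynomial of degree less than $N$. The function $h=|\Pi|^2e^{2NU^\rho}$ is subharmonic off $\mathcal C$ and vanishes at infinity. It therefore has its maximum at some $z_0\in\mathcal C$.

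Since $\omega$ is bounded, $U^\rho$ is Lipschitz, and so $|\Pi|\le C|\Pi(z_0)|$ within distance $1/N$ of $z_0$. By Cauchy's estimate, $h\ge c\,h(z_0)$ within distance $c/N$. Thus $\sup h\le CN\int_{\mathcal C}h\,|dz|$. As $|\Pi^2e^{-NV}|$ is proportional to $he^{-NW}$,
$$\int_{\Sigma\setminus A}|\Pi^2e^{-NV}|\,|dz|\le Ce^{-cN}\int_A|\Pi^2e^{-NV}|\,|dz| .$$
Apply this to one variable at a time. The contribution of $\Sigma^N\setminus A^N$ is then $O(e^{-cN})$ times the integral of the modulus over $A^N$.

### A.3 Szegő's inequality on arcs

The Gaussian linearization in the next proof follows [14].

**Lemma 4.** *Let $\zeta:I\to\mathbb C$ be a smooth embedding, and let $\eta$ be a background on $I$ of mass $N$. Place $n_i$ points in $I_i$, with $\sum n_i=N$. Put $\nu=\sum\delta_{y_k}-\eta$ and $q_i=\nu(I_i)$. For real $g\in C^1(I)$, the integral*
$$\frac1{(2\pi)^N\prod n_i!}\int e^{-\mathcal E(\zeta_*\nu)+\nu(g)}\prod_k|\zeta'(y_k)|\,dy_k$$
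*is at most $Ce^{C\|g\|_{C^1}^2}$ if $q=0$, and at most $Ce^{-c|q|^2}$ if $g=0$. The constants depend only on $\zeta$, locally uniformly.*

*Proof.* Let $q=0$. The integrand is $\exp\big(-\sum\mathcal E(\nu_i)+\nu^2(\operatorname{Re}L)+\nu(g)\big)$. Write $y=r\cos\vartheta$ and $\xi_{ij}(\nu)=\sqrt{2/j}\;\nu_i(\cos j\vartheta)$ for $j\ge1$. Then
$$\nu^2(\operatorname{Re}L)=\xi\cdot B\xi,\qquad\nu(g)=2b\cdot\xi,\qquad|b|\le C\|g\|_{C^1},$$
where $B$ is symmetric with rapidly decreasing entries.

A background $\eta'$ with mass zero on each copy satisfies $\sum\mathcal E(\eta'_i)=|\xi(\eta')|^2$, by the Chebyshev expansion of the logarithm. An eigenvector of $B$ with nonzero eigenvalue decreases rapidly, so it equals $\xi(\eta')$ for such an $\eta'$. Then $|\xi|^2-\xi\cdot B\xi=\mathcal E(\zeta_*\eta')>0$. As $B$ is compact, $B\le1-\epsilon$ for some $\epsilon>0$.

Let $a$ be finitely supported, and shift the background by the $\eta'$ with $\xi(\eta')=a$. Lemma 2 on each copy gives
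$$\frac1{(2\pi)^N\prod n_i!}\int e^{-\sum\mathcal E(\nu_i)+2a\cdot\xi}\,dy\le e^{|a|^2}.$$
Truncate $B$ and $b$ to finitely many coordinates, and replace $B$ by its positive part $B_+$. Write $e^{\xi\cdot B_+\xi}=\mathbb E\,e^{2a\cdot\xi}$, with $a$ a centered Gaussian vector of covariance $B_+/2$. The truncated integral is at most
$$\mathbb E\,e^{|a+b|^2}=\det(1-B_+)^{-1/2}\,e^{b\cdot(1-B_+)^{-1}b}.$$
The trace of $B_+$ is at most the sum of the moduli of the entries of $B$. So this bound is uniform in the truncation, and Fatou's lemma gives the first claim.

Now let $q$ be arbitrary. Start from the measure $q_i\,d\vartheta/\pi$ on $I_i$. Since $1-B$ is invertible, we can add to it a background with mass zero on each copy so that the sum $\eta_q$ has $U^{\zeta_*\eta_q}$ constant on each arc. Then
$$\mathcal E(\zeta_*\nu)=\mathcal E(\zeta_*(\nu-\eta_q))+\mathcal E(\zeta_*\eta_q).$$
The last term is a positive definite quadratic form on $\{\sum q_i=0\}$. The first claim applies to $\nu-\eta_q$, and gives the second. ∎

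### A.4 Proof of Theorem 2

Lemma 4, applied on $A$ with background $N\rho$, bounds the integral of the modulus at fillings $n$ by

$$C\gamma_N^{-1}\exp\big(-N^2\operatorname{Re}F_0(x_c)-c\,|n-Nx_c|^2\big). \tag{A.1}$$

So both the contribution estimated in §A.2 and the fillings with $|q|>N^{1/4}$ are negligible.

Let $x=n/N\in\mathcal X$. By Cauchy's theorem, we may compute $Z_n$ on the arcs $\zeta_{x_c}+\chi\,(\zeta_x-\zeta_{x_c})$, where $\chi$ is the cutoff of §2.4.4. If $\mathcal X$ is small, $W_x\ge c$ on the part $|y|\ge r'$ of these arcs, and Lemma 4 allows us to discard that part. This proves (2.10), with $r'$ in place of $r$.

Lemma 4 and Hölder's inequality give (2.11) for $|w_t|$, up to a constant factor. In Lemma 3, the kernel element $g$ is now complex, and $\Xi_t\phi=2U^{\eta_i}-2t\int L\,d\eta$ on the support of $\mu$. Integrate against $\bar\eta$ and take the real part. As $L$ is symmetric, only $\operatorname{Re}L$ survives. We get the previous energy expression, summed over $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$, so again $\eta=0$.

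The recursion of §2.4.4 never used positivity of the weight. Hence Theorem 1(a) holds, with complex $F_h$ and a suitable branch of the logarithm.

Compare this expansion with (A.1) at a fixed rational $x$, and let $N\to\infty$. We find
$$\operatorname{Re}F_0(x)\ge\operatorname{Re}F_0(x_c)+c\,|x-x_c|^2,$$
which extends by continuity to all $x$ near $x_c$. Therefore $F_0'(x_c)$ is purely imaginary and $\operatorname{Re}H>0$. The Taylor expansion of §2.5 now has the additional factor $e^{-Nq\cdot F_0'(x_c)}$, of modulus one, and it gives the theorem. ∎
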